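# Short sequential unanimity rules are NP-hard to find, even approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Athanasoglou and Bonkoungou showed that every neutral and strategy-proof rule for two candidates can be run by consulting committees in a fixed order until one is unanimous. They gave an algorithm that builds the committees from the rule's $m$ minimal winning coalitions. At most $m$ committees are ever needed. We prove that, for every fixed $0<\varepsilon<1/2$, it is NP-hard to tell from the list of these coalitions whether $m^{\varepsilon}$ committees suffice or $m^{1-\varepsilon}$ are necessary. Hence, unless P = NP, no polynomial-time algorithm approximates the shortest sequence within a factor $m^{1-\varepsilon}$. We also prove two unconditional bounds for their algorithm. On some rules that need at most 16 committees, every run outputs $\Omega(m)$ committees. On other rules, with $n$ voters, some run outputs $2^{\Omega(n)}$ committees, all but $O(n^2)$ of which can be deleted. This gives a negative answer to their question of whether the output is always essential.

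**Keywords:** binary voting, sequential unanimity rule, strong simple games, hardness of approximation

## 1 Introduction

A body that chooses between two candidates needs a voting rule and a workable way to write it down. If the rule is neutral and strategy-proof, it can be specified by listing its minimal winning coalitions (Moulin [8]). This list, the *M-winning coalition set*, is often long.

Athanasoglou and Bonkoungou [3] propose a different description. A *sequential unanimity rule* consults a sequence of committees and follows the first unanimous one. Their Algorithm 1 turns any M-winning coalition set into an equivalent sequence, sometimes a much shorter one. They suggest it as a tool for simplifying strong simple games, especially those that are not weighted. We ask how much simplification can be guaranteed, by this algorithm or by any other efficient one.

**Contributions.** Let $\mathcal C$ be an M-winning coalition set with $m$ members on $n$ voters, and let $\kappa(\mathcal C)$ be the length of a shortest equivalent sequence. A sequence of length at most $m$ is trivial to write down.

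Our main result, Theorem 1, shows that for every fixed $0<\varepsilon<1/2$ it is NP-hard to distinguish
$$\kappa(\mathcal C)\le m^{\varepsilon}\qquad\text{from}\qquad \kappa(\mathcal C)\ge m^{1-\varepsilon}.$$
Unless P = NP, no polynomial-time algorithm can then guarantee length $\kappa(\mathcal C)^{c}\,m^{1-\varepsilon}$, for any constant $c$. Both exponents are best possible. The larger threshold cannot exceed $m$. The smaller cannot be lowered to $m^{o(1)}$ unless NP has subexponential-time algorithms, because a shortest sequence can be found in time $(nm)^{O(\kappa(\mathcal C)^2)}$ (Proposition 1).

We then turn to Algorithm 1, which leaves many choices to its user. Theorem 2 gives arbitrarily large rules with $\kappa(\mathcal C)\le16$ on which every way of making these choices produces at least $(m-15)/11$ committees.

Finally, we settle the question left open in Section 3.1.4 of [3]: is the output always *essential*, so that no committee can be dropped? It is not. Theorem 3 gives runs whose output has exponential length and can be cut to $O(n^2)$ committees by deletions alone. Proposition 2 characterizes the committees that can be dropped.

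**A concrete example.** Give voters $1,\dots,6$ the weights $5,4,3,2,2,1$, and let a coalition win if its weight is at least 9. Writing $134$ for $\{1,3,4\}$, the minimal winning coalitions are
$$12,\quad 134,\quad 135,\quad 136,\quad 145,\quad 234,\quad 235,\quad 2456 .$$
As we check in Section 4.2, one run of Algorithm 1 outputs
$$(12,\ 145,\ 35,\ 34,\ 23,\ 6).$$
Suppose that the first four committees are split. Voters 4 and 5 both disagree with voter 3, so they agree with each other. Since $145$ is split, voter 1 sides with voter 3. Since $12$ is split, voter 2 opposes voter 3. Committee $23$ is therefore split whenever it is reached, and it never decides anything.

**Related work.** M-winning coalition sets correspond to the strong simple games of Taylor and Zwicker [11]. A sequential unanimity rule is a special kind of decision list (Rivest [10]). Hancock et al. [6] proved that the shortest decision list consistent with a sample is NP-hard to approximate within some fixed polynomial factor. Allender et al. [2] proved hardness of minimizing disjunctive normal forms from a truth table. These results do not cover our problem, in which the function is total, monotone and self-dual, and its shortest disjunctive normal form is the input. We know of no earlier hardness result for it.

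We reduce from graph coloring, using the theorem of Feige and Kilian [5] as derandomized by Zuckerman [12]. Encoding a vertex by one dissenting variable and an edge by two is due to Pitt and Valiant [9]. Placing several copies of this encoding side by side is due to Alekhnovich et al. [1]. These ideas are not enough for ordered lists, since a list can dispose of the edges first and then has no need of a coloring. The new ingredient is a pair of opposing parties, arranged so that a shortcut on either side becomes available only after a large family of coalitions on the other side has been handled. We also use the standard device of making a monotone function self-dual with two extra variables (see [4]).

## 2 Model

Let $N$ be a set of $n\ge2$ voters with strict preferences over two candidates $a$ and $b$. For $X\subseteq N$, let $R^X$ be the profile in which exactly the members of $X$ prefer $a$.

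Given a neutral and strategy-proof rule, call $X$ *winning* if the rule selects $a$ at $R^X$. Supersets of winning coalitions win, and exactly one of $X$ and $N\setminus X$ wins. The minimal winning coalitions form the rule's M-winning coalition set $\mathcal C$, which determines the rule [8]. Any two members of $\mathcal C$ intersect. We write $m=|\mathcal C|$, and algorithms receive $\mathcal C$ as an explicit list.

**Definition 1.** A *sequence* is a list $\mathrm S=(S_1,\dots,S_K)$ of distinct nonempty subsets of $N$, called *committees*, with $|S_K|=1$. The voter in $S_K$ is the *backstop*. The associated rule selects the candidate preferred by the first unanimous committee. If this is the rule determined by $\mathcal C$, then $\mathrm S$ *represents* $\mathcal C$. The least length of a sequence representing $\mathcal C$ is $\kappa(\mathcal C)$.

The rule of any sequence is neutral and strategy-proof [3, Proposition 1]. The text of [3] also asks that the backstop sit on no other committee. Our lower bounds do not use this requirement and our short sequences satisfy it, so the results hold with or without it.

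Given a sequence, let $\tau(X)$ be the least $k$ with $S_k\subseteq X$, and let $\tau(X)=\infty$ if there is none. The sequence selects $a$ at $R^X$ exactly when $\tau(X)<\tau(N\setminus X)$.

**Lemma 1.**

(a) *If $\mathrm S$ represents $\mathcal C$ and $X$ wins, then $\tau(X)$ is finite, and $\tau(X)<k$ for every committee $S_k$ disjoint from $X$.*

(b) *$\mathrm S$ represents $\mathcal C$ if and only if $\tau(C)<\tau(N\setminus C)$ for all $C\in\mathcal C$.*

(c) *If $\mathrm S$ represents $\mathcal C$, so does every subsequence that keeps $S_K$ and all the committees $S_{\tau(C)}$ with $C\in\mathcal C$.*

**Proof.** Part (a) and necessity in (b) restate the inequality $\tau(X)<\tau(N\setminus X)$. For sufficiency, if $X\supseteq C\in\mathcal C$, then
$$\tau(X)\le\tau(C)<\tau(N\setminus C)\le\tau(N\setminus X).$$
If $X$ loses, apply this to $N\setminus X$. Part (c) follows from (b), since each $C$ still contains a committee that precedes all those disjoint from $C$. ∎

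In particular, $\kappa(\mathcal C)\le m$. Pick a voter who belongs to some member of $\mathcal C$, list the members that omit her, and make her the backstop. This sequence satisfies (b).

## 3 From graphs to M-winning coalition rules

### 3.1 General description of the construction

Fix an integer $d\ge2$ and a graph $G$ with vertex set $V$, where $|V|=h$, and with at least one edge. Let $\chi$ be its chromatic number. The voters are:

- two *leaders*, $p$ and $q$;
- the *party* of $p$, denoted $U=U_1\cup\dots\cup U_d$, and the party of $q$, denoted $W=W_1\cup\dots\cup W_d$, where the $2d$ *blocks* $U_l,W_l$ are disjoint copies of $V$;
- *arbiters* $y_{ij}$ for $i,j\in[d]=\{1,\dots,d\}$, and one further arbiter $z$.

A *link* is a pair of voters in the same block who are copies of adjacent vertices. A subset $D$ of a party has

- *type $0$* if it has at most one voter in each block;
- *type $i\in[d]$* if it meets block $i$ in exactly a link and has at most one voter in each other block;
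- *type $\infty$* otherwise.

Thus $D$ has type $\infty$ exactly when it contains two nonadjacent voters of one block, three voters of one block, or two voters in each of two blocks. We will use two consequences. Supersets of a set of type $\infty$ have type $\infty$. Also, every set has a subset of the same type with at most four voters.

**Definition 2.** The rule $f_{G,d}$ follows the leaders when they agree. When they disagree, let $D_U$ be the set of voters of $U$ who side with $q$, and let $D_W$ be the set of voters of $W$ who side with $p$. We call these voters *dissenters*. If $D_U$ has type $i$ and $D_W$ has type $j$, the rule follows the voter named in the table.

| | $j=0$ | $j\in[d]$ | $j=\infty$ |
|---|---|---|---|
| $i=0$ | $z$ | $p$ | $p$ |
| $i\in[d]$ | $q$ | $y_{ij}$ | $p$ |
| $i=\infty$ | $q$ | $q$ | $q$ |

The difficulty lies in the central cell. There, one committee can safely handle many positions of the dissenter in a block if those positions form an independent set. A committee that handles two adjacent positions also allows a link of dissenters in that block, and such a link calls on a different arbiter.

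### 3.2 An illustrative example

Let $G$ be the path $1-2-3$ and let $d=2$. Write $u_l^v$ and $w_l^v$ for the copies of vertex $v$ in $U_l$ and $W_l$. For $v=1,2,3$, the coalitions
$$X_v=\{p,y_{11},u_1^3,w_1^1,w_1^2\}\cup\big(U_2\setminus\{u_2^v\}\big)$$
win, since both types equal 1 and $y_{11}$ sides with $p$.

The committee $\{p,y_{11},u_2^2,w_1^1,w_1^2\}$ lies in both $X_1$ and $X_3$. It can be consulted as soon as the leaders are known to disagree and both types are known to be finite. Indeed, its unanimity leaves no room for a link of dissenters in $U_2$.

By contrast, a committee inside both $X_1$ and $X_2$ is disjoint from all three coalitions
$$Y_v=\{q,y_{21},u_2^1,u_2^2,w_1^3\}\cup\big(W_2\setminus\{w_2^v\}\big).$$
These also win, since the types are 2 and 1 and $y_{21}$ sides with $q$. By Lemma 1(a), each $Y_v$ must contain an earlier committee. The $Y_v$ face the same obstacle with the parties reversed. Whichever family of this kind is completed first must therefore be completed without the shortcut.

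### 3.3 The construction and its properties

**Lemma 2.** *The rule $f_{G,d}$ is the rule of a sequence of length at most $4(dh)^4\chi^{d-1}$. In particular, it is neutral and strategy-proof.*

**Proof.** Fix a proper coloring of $G$ with $\chi$ colors and copy it to each block. Consult the following groups in order, with any order inside a group.

1. $\{p,q\}$.
2. $\{q\}\cup D$, for each $D\subseteq U$ of type $\infty$ with $|D|\le4$.
3. $\{p\}\cup D$, for each $D\subseteq W$ of type $\infty$ with $|D|\le4$.
4. For each $i',j'\in[d]$, each link $e'\subseteq W_{j'}$, and each choice of colors $(\gamma_l)_{l\ne i'}$, the committee
$$\{p,y_{i'j'}\}\cup e'\cup\bigcup_{l\ne i'}\{u\in U_l:\ u\text{ does not have color }\gamma_l\}.$$
5. $\{q\}\cup e$, for each link $e\subseteq U$.
6. $\{p\}\cup e'$, for each link $e'\subseteq W$.
7. $\{z\}$.

If group 1 does not decide, the leaders disagree. Let $i,j$ be the two types. Group 2 contains a unanimous committee exactly when $i=\infty$, and then selects the candidate of $q$. Failing that, group 3 contains one exactly when $j=\infty$, and then selects the candidate of $p$. Both outcomes agree with the table. Assume from now on that $i$ and $j$ are finite.

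Suppose that a committee of group 4 is unanimous. Then $e'\subseteq D_W$, so $j=j'$. For $l\ne i'$, the dissenters in $U_l$ all have one color and so contain no link. Hence $i\in\{0,i'\}$. Since $y_{i'j}$ sides with $p$, the table selects the candidate of $p$ in either case.

Conversely, suppose that $i,j\in[d]$ and $y_{ij}$ sides with $p$. Take $i'=i$ and $j'=j$, let $e'$ be the link in $D_W$, and let $\gamma_l$ be the color of the dissenter in $U_l$, or any color if there is none. The resulting committee of group 4 is unanimous.

It follows that if group 5 is reached and $i\in[d]$, the table selects the candidate of $q$. Group 5 decides exactly in this case. If group 6 is reached, then $i=0$, and groups 6 and 7 reproduce the first row of the table.

Groups 2 and 3 have at most $(dh)^4$ committees each. Group 4 has at most $(dh)^2\chi^{d-1}$. The remaining groups have at most $dh^2+2$ in total. The bound follows. ∎

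Let $\mathcal C_{G,d}$ be the M-winning coalition set of $f_{G,d}$.

**Lemma 3.** *For fixed $d$, we have $h^d\le|\mathcal C_{G,d}|=O(h^{d+5})$, and $\mathcal C_{G,d}$ can be listed in time polynomial in $h$.*

**Proof.** Let $D$ consist of one voter from each block of $U$. The coalition $\{p,z\}\cup(U\setminus D)$ wins, since both types are 0. It loses if $p$ or $z$ is removed. It also loses if a voter of $U$ is removed, because then $i\ne0$ and $j=0$. This gives $h^d$ minimal winning coalitions.

Now let $C\ne\{p,q\}$ be a minimal winning coalition. It contains exactly one leader. It contains at most one arbiter, since the table consults at most one and the types do not depend on the arbiters.

- Suppose that $p\in C$. At $R^C$ we have $D_U=U\setminus C$ and $D_W=W\cap C$. Since $C$ wins, $U\setminus C$ has finite type. By minimality $|W\cap C|\le4$, because $W\cap C$ has a subset of that size bound with the same type.
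- Suppose that $q\in C$. Now $D_U=U\cap C$ and $D_W=W\setminus C$. As before, $|U\cap C|\le4$. If $W\setminus C$ has type $\infty$, then $C$ wins only through the last row of the table, and minimality gives $W\cap C=\emptyset$.

Each party has at most $(h+1)^d+d\binom h2(h+1)^{d-1}=O(h^{d+1})$ subsets of finite type, and $O(h^4)$ subsets of size at most four. So $C$ lies in an explicit list of $O(h^{d+5})$ coalitions. Using the table, keep those that win and that lose when any one voter is removed. ∎

**Lemma 4.** *Every sequence that represents $\mathcal C_{G,d}$ has length at least*
$$\left(\frac{\chi}{1+\ln h}\right)^{d-1}.$$

**Proof.** For links $e\subseteq U_i$ and $e'\subseteq W_j$, define two families of coalitions.

- $\mathcal P(e,e')$ consists of the sets $\{p,y_{ij}\}\cup e'\cup(U\setminus D)$, where $D$ is $e$ together with one voter from each $U_l$, $l\ne i$.
- $\mathcal Q(e,e')$ consists of the sets $\{q,y_{ij}\}\cup e\cup(W\setminus D)$, where $D$ is $e'$ together with one voter from each $W_l$, $l\ne j$.

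Each of these coalitions $X$ wins, since at $R^X$ the types are $i$ and $j$ and $y_{ij}\in X$. The members of a family are indexed by $V^{d-1}$, according to the single voters placed in $D$. Say that two members of a family *clash* if their indices are adjacent in $G$ in some coordinate.

**Claim 1.** *A set contained in two clashing members of a family is disjoint from every member of some other family.*

*Proof.* Suppose that $S$ lies in two members of $\mathcal P(e,e')$ that clash in block $U_l$, where $l\ne i$. The two adjacent vertices give a link $\tilde e\subseteq U_l$, and
$$S\subseteq\{p,y_{ij}\}\cup e'\cup(U\setminus\tilde e).$$
Every member of $\mathcal Q(\tilde e,e')$ is contained in
$$\{q,y_{lj}\}\cup\tilde e\cup(W\setminus e').$$
These two sets are disjoint because $l\ne i$.

Likewise, suppose that $S$ lies in two members of $\mathcal Q(e,e')$ that clash along a link $\tilde e\subseteq W_l$, where $l\ne j$. Then $S\subseteq\{q,y_{ij}\}\cup e\cup(W\setminus\tilde e)$. Every member of $\mathcal P(e,\tilde e)$ lies in the disjoint set $\{p,y_{il}\}\cup\tilde e\cup(U\setminus e)$. This proves Claim 1.

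Fix a representing sequence $(S_1,\dots,S_K)$. For each family $\mathcal K$, let
$$\theta(\mathcal K)=\max_{X\in\mathcal K}\tau(X).$$
By Lemma 1(a), $\theta(\mathcal K)\le K$. Choose a family $\mathcal K$ for which this number is smallest, and call the number $\theta$.

**Claim 2.** *No committee $S_k$ with $k\le\theta$ lies in two clashing members of $\mathcal K$.*

*Proof.* Otherwise, by Claim 1, $S_k$ is disjoint from all members of some family $\mathcal K'$. Lemma 1(a) then gives $\theta(\mathcal K')<k\le\theta$, against the choice of $\mathcal K$. This proves Claim 2.

For nonempty $V'\subseteq V$, let $\alpha(V')$ be the largest size of an independent subset of $V'$. Choose $V'$ to maximize $\rho=|V'|/\alpha(V')$, and consider the $|V'|^{d-1}$ members of $\mathcal K$ with indices in $(V')^{d-1}$. Each contains one of $S_1,\dots,S_\theta$. By Claim 2, the indices of those that contain a given one of these committees project onto an independent set in every coordinate. There are therefore at most $\alpha(V')^{d-1}$ of them, and
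$$K\ge\theta\ge\rho^{\,d-1}.$$

It remains to compare $\rho$ with $\chi$, by the usual greedy argument [7]. Repeatedly remove a largest independent set from $G$. Each round removes at least a fraction $1/\rho$ of the remaining vertices, so fewer than $he^{-s/\rho}$ remain after $s\ge1$ rounds. Hence $\chi\le\lceil\rho\ln h\rceil\le\rho(1+\ln h)$. ∎

### 3.4 Finding short sequences

We use the theorem of Zuckerman [12] in its gap form: *for every fixed $0<\delta<1/2$, it is NP-hard to distinguish graphs on $h$ vertices with $\chi\le h^{\delta}$ from those with $\chi\ge h^{1-\delta}$.*

**Theorem 1.** *Fix $0<\varepsilon<1/2$. Given an M-winning coalition set $\mathcal C$ with $m$ members, it is NP-hard to distinguish $\kappa(\mathcal C)\le m^{\varepsilon}$ from $\kappa(\mathcal C)\ge m^{1-\varepsilon}$. This remains true when there are at most $m^{\varepsilon}$ voters.*

**Proof.** Let $\delta=\varepsilon/4$ and $d=\lceil14/\varepsilon\rceil$. Map a graph $G$ to $\mathcal C=\mathcal C_{G,d}$. By Lemma 3, this takes polynomial time.

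Edgeless graphs and graphs of bounded size can be decided directly. We may therefore assume that $G$ has an edge and that $h$ is large enough for
$$h^d\le m\le h^{d+6},\qquad 4d^4\le h,\qquad 1+\ln h\le h^{\delta},\qquad n=2dh+d^2+3\le h^2 .$$
In particular, $n\le m^{\varepsilon}$.

If $\chi\le h^{\delta}$, Lemma 2 gives
$$\kappa(\mathcal C)\le h^{5+\delta d}\le h^{\varepsilon d}\le m^{\varepsilon}.$$
If $\chi\ge h^{1-\delta}$, Lemma 4 gives $\kappa(\mathcal C)\ge h^{(1-\varepsilon/2)(d-1)}$. Since $\varepsilon d/2\ge7$,
$$(1-\varepsilon/2)(d-1)\ \ge\ (1-\varepsilon)d+6\ \ge\ (1-\varepsilon)(d+6).$$
Hence $\kappa(\mathcal C)\ge m^{1-\varepsilon}$. ∎

The reduction always produces a valid M-winning coalition set, so the hardness does not come from checking the input.

**Corollary 1.** *Fix $c\ge1$ and $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm finds, for every $\mathcal C$, a representing sequence of length at most $\kappa(\mathcal C)^c\,m^{1-\varepsilon}$.*

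**Proof.** Apply Theorem 1 with $\varepsilon'=\varepsilon/(c+2)$. In the first case, the algorithm would return a sequence of length at most $m^{1-2\varepsilon'}$. In the second, every representing sequence has length at least $m^{1-\varepsilon'}$. ∎

The next result limits how far Theorem 1 can be strengthened. It rests on the description of minimal winning coalitions that underlies Algorithm 2 of [3].

**Proposition 1.** *Given $\mathcal C$ and $K$, one can decide whether $\kappa(\mathcal C)\le K$, and if so find a shortest sequence, in time $(nm)^{O(K^2)}$.*

**Proof.** Take a shortest sequence and a committee $S_k$ other than the last. By Lemma 1(c), $k=\tau(C)$ for some $C\in\mathcal C$. By Lemma 1(a), we can pick $i_l\in C\cap S_l$ for each $l<k$. The coalition $S_k\cup\{i_1,\dots,i_{k-1}\}$ contains $S_k$ and meets all earlier committees, so it wins. By minimality, it equals $C$.

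Thus each committee is a singleton or is obtained from a member of $\mathcal C$ by removing fewer than $K$ voters. Enumerate all sequences of at most $K$ such sets and test each with Lemma 1(b). ∎

Suppose that Theorem 1 held, under polynomial-time reductions, with $m^{o(1)}$ in place of the threshold $m^{\varepsilon}$. For any small constant $\eta>0$, we could separate the two cases for large $m$ by testing whether $\kappa(\mathcal C)\le m^{\eta}$. This takes time $2^{O(m^{2\eta}\log(nm))}$. Every problem in NP could then be solved on inputs of length $L$ in time $2^{O(L^{\gamma})}$, for every $\gamma>0$.

## 4 The sequences produced by Algorithm 1

We recall the algorithm of [3]. At step 1 it picks a backstop, forming the singleton $N_1$, and discards the members of $\mathcal C$ that contain her. At step $k\ge2$, call a set *admissible* if

(i) it has at least two voters;

(ii) it is a proper subset of a member not yet discarded;

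(iii) it meets every member already discarded.

The algorithm picks an inclusion-minimal admissible set $N_k$. (Minimality is the "proviso" of [3].) It then discards the remaining members that contain $N_k$. Let $\mathcal E_k$ be the set of members discarded at step $k$.

When no admissible set exists, the algorithm outputs the leftover members in any order, followed by the chosen sets in reverse order $\dots,N_2,N_1$. A *run* is any way of making these choices. The output of every run represents $\mathcal C$ [3, Theorem 2].

### 4.1 The length of the output

Corollary 1 leaves open the possibility that some fortunate run is always close to optimal. The next theorem rules this out, without any complexity assumption.

**Theorem 2.** *For every $t\ge2$ there is an M-winning coalition set $\mathcal C$ with $m=11t+15$ and $\kappa(\mathcal C)\le16$ on which every run of Algorithm 1 outputs at least $t$ committees. Every subsequence of the output that represents $\mathcal C$ also has at least $t$ committees.*

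**Proof.** The voters are a board $B=\{1,\dots,5\}$, an assembly $H$ of $t$ further voters, and a voter $z$. Consider the sequence consisting of the five four-element subsets of $B$, then $H$, then the nine triples in $B$ other than $123$, and finally $\{z\}$. Its length is 16.

Under this rule, four board members who agree prevail. Failing that, a unanimous assembly prevails. Failing that, the board decides by majority, except that $z$ decides when the board splits as $123$ against $45$. The minimal winning coalitions are therefore:

- the five four-element subsets of $B$;
- the ten sets $H\cup\{u,u'\}$, for distinct $u,u'\in B$;
- the $9t$ sets $E\cup\{i\}$, where $E\ne123$ is a triple in $B$ and $i\in H$;
- the $2t$ sets $\{1,2,3,z,i\}$ and $\{4,5,z,i\}$, where $i\in H$.

Fix a run. We claim that there is a triple $E\ne123$ in $B$ such that the member $H\cup(B\setminus E)$ is discarded before any subset of $E$ has been chosen.

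*Case 1: the backstop lies in $H$.* Any such triple works.

*Case 2: the backstop lies in $B$.* Take a triple $E\ne123$ that omits her.

*Case 3: the backstop is $z$.* Step 1 discards the $2t$ sets of the last kind. A set that omits $z$ meets all of them exactly when it contains $H$ or meets both $123$ and $45$. So the minimal admissible sets at step 2 are $H$ and the pairs with one voter in $123$ and one in $45$. If $N_2=H$, any triple $E\ne123$ works. If $N_2$ is a pair, take $E=B\setminus N_2$, which differs from $123$.

This proves the claim. Every set chosen afterwards meets $H\cup(B\setminus E)$, by (iii), and so is not a subset of $E$. No leftover member is a subset of $E$ either, since $E$ loses.

By Lemma 1(a), in any representing subsequence each of the $t$ winning coalitions $E\cup\{i\}$, $i\in H$, contains a committee. That committee is not a subset of $E$, so it meets $H$ in exactly $\{i\}$. These $t$ committees are distinct. ∎

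### 4.2 Essential sequences

A committee other than the last is *superfluous* if deleting it leaves the rule unchanged. A sequence is *essential* if it has no superfluous committee.

**Proposition 2.** *In an output of Algorithm 1, no leftover member is superfluous. For $k\ge2$, the committee $N_k$ is superfluous if and only if every member of $\mathcal E_k$ contains some $N_l$ with $l>k$.*

**Proof.** A leftover member contains no committee but itself. If $C\in\mathcal E_k$ contains no $N_l$ with $l>k$, then $N_k$ is the only committee inside $C$, since $C$ was not discarded earlier. In both cases, deleting the committee would violate Lemma 1(a).

Conversely, suppose that every member of $\mathcal E_k$ contains a set chosen after step $k$. A member $C\in\mathcal E_j$ meets all committees that precede $N_j$ in the output. Indeed, it meets the leftover members because members of $\mathcal C$ intersect, and it meets the sets chosen later by (iii). After $N_k$ is deleted, $C$ still contains $N_j$ or a committee that preceded it. A leftover member is still a committee and meets all those before it. Lemma 1(b) now applies. ∎

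**The six-voter example.** Return to the rule of the Introduction, and take voter 6 as the backstop. Step 1 discards $136$ and $2456$. The table shows two runs. Each chosen set is an admissible pair, so it is automatically minimal.

| Step | First run: $N_k$ | $\mathcal E_k$ | Second run: $N_k$ | $\mathcal E_k$ |
|---|---|---|---|---|
| 2 | $23$ | $234,\ 235$ | $14$ | $134,\ 145$ |
| 3 | $34$ | $134$ | $34$ | $234$ |
| 4 | $35$ | $135$ | $35$ | $135,\ 235$ |

The first run leaves $12$ and $145$. It stops there, because $14$, $15$ and $45$ miss $235$, $234$ and $136$, respectively. Its output is the sequence in the Introduction. Committee $23$ is superfluous because $34\subseteq234$ and $35\subseteq235$.

The second run leaves only $12$ and outputs $(12,35,34,14,6)$, which is essential by Proposition 2. Athanasoglou and Bonkoungou obtain essential outputs by adding a condition 2(iv), which forbids $N_k$ to lie inside a member of $\mathcal E_2\cup\dots\cup\mathcal E_{k-1}$. The second run violates it, since $34\subseteq134$. So something beyond the proviso is needed to guarantee an essential output, but an essential output need not satisfy 2(iv).

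Superfluous committees can make up almost the entire output.

**Theorem 3.** *For every $r\ge3$ there is an M-winning coalition set $\mathcal C$ on $3r+4$ voters, and a run of Algorithm 1 on it, such that the output has more than $3^r$ committees and has a subsequence of length at most $16r^2$ that represents $\mathcal C$.*

**Proof.** The voters are $p,q,u,z$ and the members of disjoint three-element sets $V_1,\dots,V_r$. Let $\overline V_j=\bigcup_{l\ne j}V_l$. A *selection* is a set consisting of one voter from each $V_j$. Let $\mathcal F$ consist of the sets
$$T\cup\{u\}\quad(T\text{ a selection}),\qquad\quad \overline V_j\cup\{x\}\quad\big(1\le j\le r,\ x\in V_j\cup\{u,z\}\big).$$
None of these contains another.

The rule follows $p$ and $q$ when they agree. Otherwise it follows $p$ if the voters siding with $p$ contain a member of $\mathcal F$, and follows $q$ if they do not. This rule is neutral and strategy-proof. Its minimal winning coalitions are $\{p,q\}$, the sets $\{p\}\cup F$ with $F\in\mathcal F$, and the sets $\{q\}\cup D$ where $D$ is a minimal set meeting all members of $\mathcal F$.

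A set meets every $T\cup\{u\}$ exactly when it contains $u$ or contains some $V_j$. It meets every $\overline V_j\cup\{x\}$ exactly when it meets two of the $V_j$ or contains some $V_j\cup\{u,z\}$. The minimal sets $D$ are therefore
$$\{u,x,x'\}\ \ (x,x'\text{ in different }V_j),\qquad V_j\cup\{x\}\ \ (x\in\overline V_j),\qquad V_j\cup\{u,z\}.$$
Call the $3^r$ members $\{p,u\}\cup T$ of $\mathcal C$ *heavy*, and call the others *light*. The number of light members is
$$\lambda=1+5r+9\binom r2+3r(r-1)+r\le8r^2-1 .$$

Take $z$ as the backstop. Step 1 discards the members $\{p,z\}\cup\overline V_j$ and the members $Z_j=\{q,u,z\}\cup V_j$. Now go through all selections but one, in any order. For the selection $T$, choose $T$ if it is admissible, and choose $T\cup\{p\}$ otherwise.

We check that these steps are legal. Since $r\ge3$, every member of $\mathcal C$ that contains a selection also contains $p$. So throughout this phase, every discarded member contains $p$ or is one of the $Z_j$. The step for $T$ discards exactly one heavy member, namely $\{p,u\}\cup T$. That member is thus still present when the step begins, and $T\cup\{p\}$ is admissible. Any admissible subset of $T\cup\{p\}$ meets every $Z_j$ and therefore contains $T$. Hence the chosen set is minimal.

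Next choose $\{p,u\}$. It meets every discarded member and is a proper subset of the last heavy member, so it is a minimal admissible set. Complete the run arbitrarily. The output has at least $3^r+1$ committees.

Each committee that precedes $\{p,u\}$ in the output is a leftover light member, or was chosen later and discarded at least one light member. So there are at most $\lambda$ such committees. Keep these, the committee $\{p,u\}$, the backstop, and the first committee inside each light member. This is at most $2\lambda+2\le16r^2$ committees. Every heavy member contains $\{p,u\}$, so the first committee inside it has been kept too. By Lemma 1(c), the subsequence represents $\mathcal C$. ∎

Any output can be made essential in polynomial time, by deleting committees one at a time and testing with Lemma 1(b). By Theorem 2, the result can still be longer than the optimum by a factor $\Omega(m)$.

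## 5 Indifferences

Section 4 of [3] allows indifferent voters by adding a neutral and strategy-proof default rule $f$. The rule $\mathcal C^f$ selects a candidate whose strict supporters contain a member of $\mathcal C$. The rule $\mathcal S^f$ selects a candidate whose strict supporters contain some committee and meet all earlier ones. Each defers to $f$ when there is no such candidate.

For a set $X$ of strict supporters, the second condition says that $\tau(X)<\tau(N\setminus X)$. So if $\mathrm S$ represents $\mathcal C$, then $\mathcal S^f=\mathcal C^f$. Conversely, the default is never used on strict profiles, so $\mathcal S^f=\mathcal C^f$ implies that $\mathrm S$ represents $\mathcal C$. Theorems 1–3 therefore hold unchanged on the full domain, for every such default rule.

## 6 Conclusion

Sequential unanimity rules can be far shorter than the coalition lists they replace. Unless P = NP, however, no polynomial-time algorithm can guarantee a saving of a factor $m^{\varepsilon}$, even when a saving of a factor $m^{1-\varepsilon}$ is available. Algorithm 1 can miss a sequence of bounded length under every choice of its steps, and some of its outputs consist almost entirely of superfluous committees.

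We leave two questions open. Our reduction does not address weighted rules, for which better approximations may be possible. We also do not know whether Proposition 1 can be improved to a running time of the form $g(K)\cdot(nm)^{O(1)}$.

## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi. The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences* 74 (2008), 16–34.

[2] E. Allender, L. Hellerstein, P. McCabe, T. Pitassi and M. Saks. Minimizing disjunctive normal form formulas and $AC^0$ circuits given a truth table. *SIAM Journal on Computing* 38 (2008), 63–84.

[3] S. Athanasoglou and S. Bonkoungou. Sequential unanimity voting rules for binary social choice. arXiv:2402.13009, version of April 2024.

[4] J. C. Bioch and T. Ibaraki. Complexity of identification and dualization of positive Boolean functions. *Information and Computation* 123 (1995), 50–63.

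[5] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences* 57 (1998), 187–199.

[6] T. Hancock, T. Jiang, M. Li and J. Tromp. Lower bounds on learning decision lists and trees. *Information and Computation* 126 (1996), 114–122.

[7] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13 (1975), 383–390.

[8] H. Moulin. *The Strategy of Social Choice*. North-Holland, 1983.

[9] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM* 35 (1988), 965–984.

[10] R. L. Rivest. Learning decision lists. *Machine Learning* 2 (1987), 229–246.

[11] A. D. Taylor and W. S. Zwicker. *Simple Games*. Princeton University Press, 1999.

[12] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3 (2007), 103–128.
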